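\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Tolerance of scale-free collaborative linear protocols to partial link faults in networks of identical SISO agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a collaborative protocol every link has two channels: a sensor that measures a relative output, and a communication channel that carries protocol states. Scale-free designs assume that the two work or fail together. What can be guaranteed if a link permanently loses only one of them, while the intact links still contain a directed spanning tree?

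We answer this for identical SISO agents and linear time-invariant protocols that must synchronize agent and protocol states on directed networks of unknown size and weights. A protocol that tolerates a single sensor fault exists if and only if a scale-free non-collaborative protocol exists. The same holds for a single communication fault, except that in continuous time double zeros on the imaginary axis become admissible.

In continuous time, collaboration remains useful if a bound is known on the total weight of the faulty links entering each node. Any number of faults of both types can then be tolerated exactly for the stabilizable, detectable and neutrally stable agents, whatever their zeros and relative degree.
\end{abstract}

\section{Introduction}

A synchronization protocol for a multi-agent system (MAS) is \textbf{scale-free} if it is designed from the agent model alone and works on every network with a directed spanning tree. Such designs avoid the loss of stability in growing networks described in \cite{TBS}.

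A \textbf{non-collaborative} protocol uses only relative output measurements. A \textbf{collaborative} protocol, an idea going back to \cite{LDCH}, also exchanges protocol states between neighbors. This enlarges the class of agents considerably. For stabilizable and detectable agents, a scale-free collaborative protocol exists as soon as no pole is exponentially unstable \cite{book,SSL}. Without collaboration a single-input single-output (SISO) agent must be neutrally stable, and in continuous time its zeros and relative degree are restricted too \cite{LSS}.

Stoorvogel, Saberi and Liu \cite{SSL} determined how scale-free protocols respond to link faults. Each basic bicomponent synchronizes, and the other agents approach convex combinations of the resulting trajectories. The response is the same for both kinds of protocols. In their model a failed link disappears from the measurements and from the exchange of protocol states at once. These are often provided by different devices, such as a range sensor and a radio. It is therefore natural to ask which agents admit a scale-free protocol that survives a \textbf{partial} fault, in which only one of the two fails.

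We solve this problem for the SISO agent model and the linear time-invariant protocols of \cite{SSL}. Agents are stabilizable and detectable, faults are permanent, and the intact links contain a directed spanning tree.
\begin{itemize}
\item If the agent is not neutrally stable, every scale-free protocol diverges exponentially on some network with one partial fault. The type of the fault can be prescribed and its weight can be arbitrarily small (Theorem \ref{th:poles}).
\item One sensor fault of unknown weight can be tolerated only if collaboration was not needed in the first place (Theorems \ref{th:sensor} and \ref{th:discrete}).
\item The same is true for one communication fault, with exactly one exception: continuous-time agents may have double zeros on the imaginary axis (Theorems \ref{th:comm} and \ref{th:discrete}).
\item In continuous time, with a known bound on the faulty weight entering each node, neutral stability is necessary and sufficient. Our protocol then has the asymptotic behavior found in \cite{SSL}, determined by the sensing graph alone (Theorem \ref{th:bounded}).
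\end{itemize}

If the two channels could have unrelated graphs, the loss of all benefit would be easy to see. A normalized complete communication graph acts as the identity on differences, and so reduces any collaborative protocol to a non-collaborative one. The difficulty is to work with a single link. The two Laplacian matrices then differ by rank one and in general do not commute, so the usual modal decomposition is unavailable.

The closest earlier results are the solvability conditions of \cite{LSS,SSL}, in which there is only one graph. A different fragility of exchanged variables, caused by transmission delays, is studied in \cite{BM}. We are not aware of earlier solvability conditions for partial faults.

\section{Communication network and partial faults}

The network has $N$ nodes and weights $a_{ij}\ge0$ with $a_{ii}=0$. If $a_{ij}>0$ there is a link from $j$ to $i$, and we say that $i$ listens to $j$. A link is either intact, or has a \emph{sensor fault}, or has a \emph{communication fault}. A link that has lost both channels is simply absent.

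The \emph{sensing graph} consists of the links without a sensor fault and has Laplacian matrix $L=[\ell_{ij}]$. The \emph{communication graph} consists of the links without a communication fault and has Laplacian matrix $\hat L=[\hat\ell_{ij}]$. A network is \emph{admissible} if its intact links contain a directed spanning tree. A basic bicomponent of a graph is a strongly connected component without incoming links.

In continuous time the weights are arbitrary. In discrete time we use the normalized weights of \cite{SSL} for both channels. This amounts to requiring $\sum_j a_{ij}<1$ for all $i$.

We write $\C_+$ for the open right half plane and $\overline{\C}_+$ for its closure.

\section{Scale-free collaborative protocols with one faulty link}

Consider identical agents
\begin{equation}\label{agent}
x_i^+=Ax_i+Bu_i,\qquad y_i=Cx_i,
\end{equation}
with scalar $u_i$ and $y_i$, where $x_i^+$ is $\dot x_i(t)$ or $x_i(t+1)$. The protocols are
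\begin{equation}\label{protocol}
\begin{aligned}
x_{i,c}^+&=A_cx_{i,c}+B_c\zeta_i+E_c\hat\zeta_i, &\qquad \zeta_i&=\textstyle\sum_j\ell_{ij}y_j,\\
u_i&=F_cx_{i,c}+G_c^1\zeta_i+G_c^2\hat\zeta_i, & \hat\zeta_i&=\textstyle\sum_j\hat\ell_{ij}H_cx_{j,c}.
\end{aligned}
\end{equation}
A protocol is non-collaborative if $H_c=0$. As in the fault-tolerance theorems of \cite{SSL}, synchronization includes the protocol states: $x_i-x_j\to0$ and $x_{i,c}-x_{j,c}\to0$ for all $i,j$ and all initial conditions. A protocol is scale-free if it synchronizes every admissible network without faulty links.

If $A$ is asymptotically stable then $u_i=0$ will do. Otherwise stabilizability and detectability are necessary. We therefore \textbf{assume throughout} that \eqref{agent} is stabilizable, detectable and not asymptotically stable. Write
\[
g(s)=C(sI-A)^{-1}B=g_0(s)/a(s),\qquad a(s)=\det(sI-A).
\]
Then $g\not\equiv0$. The agent is neutrally stable exactly when the roots of $a$ outside the open stability region are simple and lie on its boundary.

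\begin{problem}\label{prob}
Find a protocol \eqref{protocol} that synchronizes all admissible networks, of any size, in one of the following classes:
\begin{itemize}
\item $\mathbb F_s$: at most one link is faulty, and it has a sensor fault.
\item $\mathbb F_c$: at most one link is faulty, and it has a communication fault.
\item $\mathbb F_{\bar b}$: the faulty links entering any node have total weight at most a given $\bar b>0$. Their number and types are arbitrary.
\end{itemize}
Such a protocol is said to \textbf{tolerate} the class.
\end{problem}

Each class contains the networks without faults, so a tolerant protocol is scale-free. A scale-free non-collaborative protocol ignores $\hat L$ and tolerates all three classes. Our first result holds in both time domains.

\begin{theorem}\label{th:poles}
Assume that the agent is not neutrally stable, and let \eqref{protocol} be any scale-free protocol. Choose a fault type and $\bar b>0$. There is an admissible network with all weights below $\bar b$ and exactly one faulty link, of the chosen type, on which the output differences grow exponentially for some initial condition.
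\end{theorem}

We first develop the tools for its proof, which are also used in the next section.

\subsection{The return difference of a fault}

The closed-loop matrix is $I\otimes\tilde A+L\otimes\tilde B\tilde C+\hat L\otimes M$, where
\[
\tilde A=\begin{pmatrix}A&BF_c\\0&A_c\end{pmatrix},\quad
\tilde B=\begin{pmatrix}BG_c^1\\B_c\end{pmatrix},\quad
\tilde C=\begin{pmatrix}C&0\end{pmatrix},\quad
M=\begin{pmatrix}0&BG_c^2H_c\\0&E_cH_c\end{pmatrix}.
\]
Let $A_\lambda=\tilde A+\lambda(\tilde B\tilde C+M)$. We use the standard criterion recalled in \cite{SSL}: a protocol is scale-free if and only if $A_\lambda$ is asymptotically stable for all $\lambda\in\C_+$, or in discrete time for all $|1-\lambda|<1$. By continuity $\tilde A$, and hence $A$, then has no exponentially unstable eigenvalues. Define
\[
\chi(s,\lambda)=\det(sI-A_\lambda),\qquad T(s,\lambda)=-\lambda\tilde C(sI-A_\lambda)^{-1}\tilde B,\qquad S=1-T.
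\]
Since $\tilde B\tilde C$ has rank at most one and $\tilde A+\lambda M$ is block triangular,
\begin{equation}\label{ST}
S=\frac{a(s)\,p_1(s,\lambda)}{\chi(s,\lambda)},\qquad T=\frac{\lambda\, g_0(s)\,p_2(s,\lambda)}{\chi(s,\lambda)}.
\end{equation}
Here $p_1=\det(sI-A_c-\lambda E_cH_c)$, and
\[
p_2=-p_1\left[G_c^1+(F_c+\lambda G_c^2H_c)(sI-A_c-\lambda E_cH_c)^{-1}B_c\right]
\]
is a polynomial with $\deg_sp_2\le\deg_sp_1$.

All necessity proofs use admissible networks with a \emph{leader}, a node that listens to nobody. In these proofs the row and column of the leader are deleted from $L$ and $\hat L$. Their eigenvalues then lie in $\C_+$, and the closed-loop matrix describes the errors relative to the leader. Put $\Delta=L-\hat L$. The characteristic polynomial, divided by the stable one of the fault-free network with Laplacian matrix $\hat L$, is
\begin{equation}\label{R}
R(s)=\det\bigl(I+T(s,\hat L)\hat L^{-1}\Delta\bigr).
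\end{equation}
A zero of $R$ with $\re s>0$ (in discrete time, $|s|>1$) is an exponentially growing error mode. It is visible in the outputs, since otherwise it would be a mode of the fault-free network as well.

For one faulty link $\Delta$ has rank one, and we define the \emph{fault ratio}
\[
\Phi(z)=\frac{\det(zI+L)}{\det(zI+\hat L)}=1+\tr\bigl[(zI+\hat L)^{-1}\Delta\bigr].
\]
Let $\oint$ denote $\frac1{2\pi\ii}$ times the integral over small circles around $0$ and the poles of $\Phi$. If $f$ is analytic at $0$ and on the spectrum of $\hat L$, Cauchy's formula gives
\begin{equation}\label{res}
\oint f(-z)\Phi(z)\frac{dz}{z}=f(0)+\tr\bigl[(f(0)I-f(\hat L))\hat L^{-1}\Delta\bigr].
\end{equation}
As $S(s,0)=1$, we obtain for $\re s>0$ (or $|s|>1$)
\begin{equation}\label{Rint}
R(s)=\oint S(s,-z)\Phi(z)\frac{dz}{z}.
\end{equation}
Thus the protocol enters only through $S$, and the network enters linearly through $\Phi$. Multiplying all weights by $\eps$ replaces $\Phi(z)$ by $\Phi(z/\eps)$.

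\subsection{Test networks}

Let $\mathcal U$ be the cone of functions
\[
U(z)=\beta_0+\sum_{k=1}^m\beta_k\bigl(1-(1+z)^{-k}\bigr),\qquad \beta_0>0,\quad\beta_k\ge0,\quad m\ge0 .
\]
They have positive real part on $\C_+$. Let $\mathcal V=\{U,\ z/U,\ U/z : U\in\mathcal U\}$.

A test network consists of a leader, a hub, a relay and a chain of $m$ nodes. The first chain node listens to the hub and each further one to its predecessor, all with weight $\eps$. We say that a node \emph{taps} $U$ if it listens to the leader with weight $\beta_0$ and to chain node $k$ with weight $\beta_k$.

The hub taps $U_1\in\mathcal U$. The relay taps $U_2\in\mathcal U\cup\{0\}$ and listens to the hub with weight $\rho-U_2(\infty)\ge0$, where $\rho>0$. The only faulty link runs from the relay to the hub and has weight $b$. This network is admissible.

Put $X(z)=U_1(z/\eps)$ and $Y(z)=U_2(z/\eps)$. After eliminating the chain, the determinant of $zI$ plus the Laplacian matrix of all links is
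\begin{equation}\label{testdet}
(z+\eps)^m\bigl[(z+X)(z+\rho)+b(z+Y)\bigr].
\end{equation}
Hence $\Phi=\Theta$ for a communication fault and $\Phi=1/\Theta$ for a sensor fault, where
\[
\Theta(z)=1+\frac{b\,(z+Y)}{(z+X)(z+\rho)} .
\]

\begin{lemma}\label{lem:closure}
For each of the three families $\Theta$, $1/\Theta$ and $\Theta-1$, the closure of its positive multiples under locally uniform convergence on $\C_+$ contains $\mathcal V$.
\end{lemma}

\begin{proof}
Take $\eps=1$, $U_1,U_2\in\mathcal U$ and $b=\rho^2\to\infty$. Then $\Theta/\rho$ and $(\Theta-1)/\rho$ tend to $(z+U_2)/(z+U_1)$, and $\rho/\Theta$ tends to its reciprocal, which has the same form. Replace $U_i$ by $\theta U_i$ and note that $z+\theta U_i\to z$ as $\theta\to0$, while $(z+\theta U_i)/\theta\to U_i$ as $\theta\to\infty$. Since $1\in\mathcal U$, this yields all of $\mathcal V$.
\end{proof}

\subsection{Scaling limits}

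The next lemma is a version of the known local structure of stable polynomials in two variables, see \cite{BKPS}.

\begin{lemma}\label{lem:local}
Let $P(s,\mu)$ and $Q(s,\mu)$ be nonzero polynomials with $P(\cdot,0)\not\equiv0$ and $Q$ divisible by $s^r$. Assume that near the origin $P$ has no zeros with $\re s\ge0$ and $|1-\mu|<1$. Then, as $\eps\downarrow0$,
\[
\frac{Q}{P}(\eps s,\eps\mu)=\eps^\nu\bigl[s^\nu\tau(\mu/s)+o(1)\bigr]
\]
locally uniformly for $s\ne0$ and $\mu/s$ outside a finite subset of $(-\infty,0)$. Here $\nu$ is an integer, $\tau\not\equiv0$ is rational with all finite poles in $(-\infty,0)$, and $\tau(z)=O(z^{\nu-r})$ at infinity. If $Q(\cdot,0)=P(\cdot,0)$, then either $\nu=0$ and $\tau(0)=1$, or $\nu<0$ and $\tau(0)=0$.
\end{lemma}

\begin{proof}
Each root of $P(\cdot,\mu)$ that tends to $0$ with $\mu$ has a Puiseux expansion $-c\mu^\kappa(1+o(1))$ with rational $\kappa>0$ and $c\ne0$, because $P(0,\mu)\ne0$ for small $\mu>0$. Every determination of the expansion is a root. Letting $\mu\to0$ with argument $\phi$ gives $\re(ce^{\ii\kappa\phi})\ge0$ for all real $\phi$ with $\cos\phi>0$.

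The sets $\{\cos\phi\ge0\}$ and $\{\re(ce^{\ii\kappa\phi})\ge0\}$ have a common period and each fills half of it. As one contains the other, they coincide. So $\kappa=1$ and $c>0$.

The lowest homogeneous part of $P$ is therefore a nonzero multiple of $\prod_{k=1}^l(s+c_k\mu)$ with $l\ge0$ and $c_k>0$. That of $Q$ has some degree $l+\nu$ and is divisible by $s^r$, so its degree in $\mu$ is at most $l+\nu-r$. Their quotient is $s^\nu\tau(\mu/s)$. For the last claim set $\mu=0$.
\end{proof}

A \emph{profile} is a strictly proper rational function $\sigma\not\equiv0$ whose poles $-r_k$ lie in $(-\infty,0)$. For $V$ holomorphic on $\C_+$ define
\[
\D V(w)=-\sum_k\operatorname*{Res}_{z=r_k}\frac{\sigma(-z)V(wz)}{z},\qquad w\in\C_+ .
\]
This is a finite linear combination of terms $w^lV^{(l)}(r_kw)$, so $\D$ is continuous under locally uniform convergence. The residue theorem gives
\begin{equation}\label{Dint}
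\D\Phi(w)=\oint\sigma(-z/w)\Phi(z)\frac{dz}z
\end{equation}
for every proper rational $\Phi$ without poles in $\C_+$. It also gives $\D(z^j)=\gamma_jw^j$ with
\[
\gamma_1=\lim_{z\to\infty}z\sigma(z),\qquad \gamma_{-l}=(-1)^l\sigma^{(l)}(0)/l!\quad(l\ge0).
\]

Let $\Z$ be the set of holomorphic functions on $\C_+$ that vanish nowhere or everywhere. By Hurwitz's theorem $\Z$ is closed under locally uniform limits.

We also use the following \emph{ray argument}. Suppose a nonzero rational function omits, on $\C_+$, an open ray starting at the origin. Then it has no zeros in $\C_+$, and its zeros on the imaginary axis and at infinity are at most double. They are simple if it omits two such rays. This follows by tracking the argument of the function along a small circle or half circle around the zero.

\begin{lemma}\label{lem:key}
Let $\sigma$ be a profile such that $\D V\in\Z$ for all $V\in\mathcal V$.
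\begin{itemize}
\item[(a)] The numbers $\sigma(0)$, $\sigma'(0)$ and $\lim_{z\to\infty}z\sigma(z)$ are nonzero.
\item[(b)] There are no $c\ne0$ and integer $k\ge1$ such that $cw^k+\D(U/z)\in\Z$ for all $U\in\mathcal U$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $j\in\{-1,0,1\}$ and put $f_m=\D(z^j(1+z)^{-m})$ for $m\ge1$. This function is rational, and for large $|w|$
\[
f_m(w)=\sum_{l\ge0}\binom{-m}{l}\gamma_{j-m-l}\,w^{j-m-l}.
\]
Since $\sigma$ is not a polynomial, infinitely many $\gamma_{-l}$ are nonzero. Hence $f_m\not\equiv0$, while $f_m=O(w^{j-m})$. Choose $m$ such that $f_m/f_1$ has a zero of order at least three at infinity. By the ray argument it takes some value $-\beta<0$ in $\C_+$. Thus $f_m+\beta f_1\notin\Z$.

Let $E=(1+z)^{-m}+\beta(1+z)^{-1}$. For small $\delta>0$ we have $U=1-\delta E\in\mathcal U$. Take $V=U/z$, $U$ or $z/U$ for $j=-1$, $0$ or $1$, so that $V=z^j\pm\delta z^jE+O(\delta^2)$. If $\gamma_j=0$, then $\delta^{-1}\D V\in\Z$ converges to $\pm(f_m+\beta f_1)$, a contradiction.

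(b) Suppose that $c$ and $k$ exist. Since $\D(U/z)=O(1/w)$ at infinity, the functions $cw^k+\D(U/z)$ are zero-free. As $\mathcal U$ is a cone, $\D(U/z)/(cw^k)$ omits $(-\infty,0)$. For $U=1$ this function is $\gamma_{-1}c^{-1}w^{-k-1}$, which forces $k=1$ and $\gamma_{-1}/c>0$.

Now take $U=1-\frac12(1+z)^{-3}$. By the expansion in (a), $\D(U/z)=\gamma_{-1}(1-\eta)/w$ with $\eta\not\equiv0$ rational and $\eta=O(w^{-3})$. This function lies in $\Z$, so $w^2/(1-\eta)$ is holomorphic on $\C_+$ and omits $(-\infty,0]$. Its principal square root $\psi$ has positive real part, and $\psi-w=O(w^{-2})$ at infinity. The minimum principle gives $\re(\psi-w)\ge0$ on $\C_+$. This is impossible for a function with a zero of finite order at least two at infinity. (The last step is boundary rigidity in the sense of \cite{BK}.)
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poles}]
Suppose there is no such network. We show that the agent is neutrally stable, first in continuous time. Let $s_0$ be an imaginary root of $a$ of multiplicity $r$. Lemma \ref{lem:local}, applied to \eqref{ST} around $(s_0,0)$, gives
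\begin{equation}\label{Slocal}
S(s_0+\eps w,\eps\lambda)=\eps^{\nu_0}\bigl[w^{\nu_0}\sigma(\lambda/w)+o(1)\bigr]
\end{equation}
with $\nu_0\le0$ and $\sigma(z)=O(z^{\nu_0-r})$. In particular $\sigma$ is a profile.

Take a test network of the chosen type with fault ratio $\Phi$, and multiply its weights by $\eps$. By \eqref{Rint} and \eqref{Dint},
\begin{equation}\label{Rlimit}
\eps^{-\nu_0}R(s_0+\eps w)\to w^{\nu_0}\,\D\Phi(w)
\end{equation}
locally uniformly on $\C_+$. The left side is zero-free for small $\eps$, so $\D\Phi\in\Z$. By Lemma \ref{lem:closure}, the hypothesis of Lemma \ref{lem:key} holds. Now $\sigma(0)\ne0$ gives $\nu_0=0$, and $\lim z\sigma(z)\ne0$ gives $r=1$.

In discrete time let $|s_0|=1$. Substitute $s_0(1+s)/(1-s)$ for $s$ and clear denominators before applying Lemma \ref{lem:local}. The scaled weights satisfy $\sum_ja_{ij}<1$ for small $\eps$, and the rest is unchanged.
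\end{proof}

\section{Fault-tolerant scale-free protocol design}

All our designs concern neutrally stable agents and share one structure. Let $\mathcal P$ be the set of poles of $g$ on the stability boundary. Given real stable filters $K_1$ (proper) and $K_2$ (strictly proper), put
\begin{equation}\label{filter}
u_i=-K_1(\zeta_i+\hat\zeta_i),\qquad H_cx_{i,c}=-K_2(\zeta_i+\hat\zeta_i),
\end{equation}
realized with an asymptotically stable $A_c$. The exchanged signal acts as a parallel feedforward compensator, a device used for synchronization in \cite{LLQ}. With the full Laplacian matrices, the closed-loop characteristic polynomial is
\begin{equation}\label{charpol}
a(s)^N\det(sI-A_c)^N\det\Omega(s),\qquad \Omega=I+gK_1L+K_2\hat L .
\end{equation}

\begin{lemma}\label{lem:sync}
Assume that $K_1$ has no zeros in $\mathcal P$, and that $\Omega(s)$ is nonsingular for all $s\notin\mathcal P$ outside the open stability region. If the sensing graph contains a directed spanning tree, then \eqref{filter} achieves synchronization.
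\end{lemma}

\begin{proof}
The differences between nodes are governed by the matrices $L'$, $\hat L'$ induced on $\C^N/\operatorname{span}\{\mathbf 1\}$. Since $\Omega\mathbf 1=\mathbf 1$, their characteristic polynomial is \eqref{charpol} with exponents $N-1$. At a point of $\mathcal P$ it equals a nonzero multiple of $\det L'\ne0$.
\end{proof}

\subsection{Continuous-time MAS}

\begin{theorem}\label{th:sensor}
For continuous-time agents the following are equivalent:
\begin{itemize}
\item[(i)] Problem \ref{prob} is solvable for $\mathbb F_s$.
\item[(ii)] A scale-free non-collaborative protocol exists.
\item[(iii)] The agent is neutrally stable, has relative degree one and has no zeros in $\C_+$, and its zeros on the imaginary axis are simple.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:comm}
For continuous-time agents, Problem \ref{prob} is solvable for $\mathbb F_c$ if and only if the agent is neutrally stable, has relative degree one and has no zeros in $\C_+$, and its zeros on the imaginary axis are at most double.
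\end{theorem}

The link between (ii) and (iii) is essentially due to \cite{LSS}. The new assertion in Theorem \ref{th:sensor} is that (i) implies them. We need one lemma for necessity and one for sufficiency.

\begin{lemma}\label{lem:degree}
Let $d=\deg_\lambda p_1-\deg_\lambda\chi$. If a protocol tolerates $\mathbb F_s$ then $d\le-1$. If it tolerates $\mathbb F_c$ then $d\le0$.
\end{lemma}

\begin{proof}
We place one heavy faulty link in a slow network. Fix an imaginary root $s_0$ of $a$. The proof of Theorem \ref{th:poles} shows that \eqref{Slocal} holds with $\nu_0=0$ and that Lemma \ref{lem:key} applies to $\sigma$.

For $\kappa\ge0$, let $\nu(\kappa)$ be the minimum of $k-j\kappa$ over the monomials $(s-s_0)^k\lambda^j$ of $ap_1$, minus the same minimum for $\chi$. This function is continuous and piecewise affine, with $\nu(0)\ge1$ and final slope $-d$. For all but finitely many $\kappa$ both minima are attained only once. For such $\kappa$, with $\Lambda=\eps^{-\kappa}$,
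\begin{equation}\label{Sfar}
S(s_0+\eps w,\Lambda\lambda)=\eps^\nu\bigl[cw^k\lambda^j+o(1)\bigr],\qquad \nu=k-j\kappa,
\end{equation}
locally uniformly for $w,\lambda\ne0$, where $c\ne0$ and $j,k$ are integers. Let $U\in\mathcal U$.

\emph{Sensor fault.} Suppose $d\ge0$. Then $\nu(\kappa)-1-\kappa$ tends to $-\infty$ and has a largest zero $\kappa_0\ge0$. For $\kappa$ slightly above $\kappa_0$ we have $0<\nu<1+\kappa$ and $j+1>0$. Hence $k=1+(j+1)\kappa_0\ge1$. For fixed $\theta>0$ choose the test network with
\[
U_1=\Lambda\eps^\nu U,\qquad U_2=0,\qquad \rho=\eps\theta,\qquad b=\Lambda .
\]
Direct substitution gives
\[
\eps^{-\nu}\Phi(\eps z)\to\Phi_0(z)=U(z)\frac{z+\theta}{z},\qquad \Phi(\Lambda z)\to\frac z{z+1}.
\]
The polynomial \eqref{testdet}, evaluated at $\eps z$ and divided by $\eps^{m+1}\Lambda$, tends to $z(1+z)^m$. So $m+1$ of its roots are of the form $o(\eps)$ or $-\eps+o(\eps)$. By the second limit the remaining root is $-\Lambda+o(\Lambda)$.

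\emph{Communication fault.} Suppose $d\ge1$. Then $\nu(\kappa)$ tends to $-\infty$ and has a largest zero $\kappa_0>0$. For $\kappa$ slightly above $\kappa_0$ we have $-1<\nu<0$ and $j>0$. Hence the integer $k=j\kappa_0$ is at least $1$. Choose
\[
U_1=\eps^2,\qquad U_2=\eps^{1+\nu}U,\qquad\rho=b=\Lambda .
\]
The poles of $\Phi$ are among $-\eps^2$, $-\eps$ and $-\Lambda$, and
\[
\eps^{-\nu}\Phi(\eps z)\to\Phi_0(z)=\frac{U(z)}z,\qquad\Phi(\Lambda z)\to1+\frac1{z+1}.
\]

In both cases split \eqref{Rint} into the circles at scale $\eps$ and the circle at scale $\Lambda$. Using \eqref{Slocal} on the former and \eqref{Sfar} on the latter, we find
\[
\eps^{-\nu}R(s_0+\eps w)\to\D\Phi_0(w)\pm cw^k
\]
locally uniformly on $\C_+$, with the plus sign for a sensor fault. The limit belongs to $\Z$. In the sensor case replace $U$ by $U/\theta$ and let $\theta\to\infty$. In both cases $\D(U/z)\pm cw^k\in\Z$ for all $U\in\mathcal U$, contradicting Lemma \ref{lem:key}(b).
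\end{proof}

\begin{lemma}\label{lem:filters}
Let $\mathcal P$ and $\mathcal N$ be disjoint finite subsets of the imaginary axis, each closed under conjugation. There are real rational functions $h$ and $W$ such that:
\begin{itemize}
\item $h$ is strictly proper. Its poles in $\overline\C_+$ are simple and form the set $\mathcal P$, and $\re h>0$ on $\overline\C_+\setminus\mathcal P$.
\item $W$ is proper and stable, $W=0$ on $\mathcal N$, and $W=1$ on $\mathcal P$.
\item On $\overline\C_+\setminus(\mathcal P\cup\mathcal N)$ we have $W\ne0$ and $|\arg h|+|\arg W|<\pi/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Add real polynomials in $1/(s+1)$ to the three functions
\[
\sum_{s_0\in\mathcal P}\frac1{s-s_0},\qquad s,\qquad\sum_{s_1\in\mathcal N}\frac1{s-s_1}
\]
to obtain $J_1$, $J_2$ and $J_3$. By Hermite interpolation we can arrange that $J_1=J_2=0$ on $\mathcal N$, that $J_3=0$ on $\mathcal P$, and that $J_1=O(s^{-2})$ and $J_3=O(s^{-1})$ at infinity. All three have real part bounded below on $\overline\C_+$. Put
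\[
h=\delta J_1+(1+\delta J_2)^{-1},\qquad W=(1+\delta'J_3)^{-1}.
\]
On $\overline\C_+$ and for small $\delta>0$ we have $\re(1+\delta J_2)\ge\frac12$, $|1+\delta J_2|\le c|s+1|$ and $\re J_1\ge-c|s+1|^{-2}$, with $c$ independent of $\delta$. We can thus fix $\delta$ such that $\re h\ge c_1|s+1|^{-2}$ with $c_1>0$.

Since $h=1$ on $\mathcal N$, the function $(h-1)J_3$ has no poles in $\overline\C_+$. Also $hJ_3=O(s^{-2})$. Hence $|\im h|\,|\im J_3|\le c_2|s+1|^{-2}$. For small $\delta'>0$ we get $\re W^{-1}\ge\frac12$ and $|\im h|\,|\im W^{-1}|<\re h\,\re W^{-1}$, which is the required angle condition.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:sensor} and \ref{th:comm}]
\emph{Necessity.} Neutral stability follows from Theorem \ref{th:poles}. To treat the zeros we make the weights large instead of small. Let $e=\deg_\lambda\chi$ and
\[
P(s,\mu)=\mu^e\chi(s,1/\mu),\qquad Q(s,\mu)=P(s,\mu)\,T(s,1/\mu).
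\]
By Lemma \ref{lem:degree} both are polynomials, and in the sensor case $Q(\cdot,0)=P(\cdot,0)$. Moreover $P(\cdot,0)\not\equiv0$, and $P\ne0$ for $\re s\ge0$, $\re\mu>0$. By \eqref{ST}, $g_0$ divides $Q$, and $Q\not\equiv0$ because $T=1$ for $s\in\mathcal P$ and $\lambda\in\C_+$.

Consider an imaginary zero $s_1$ of $g$ of multiplicity $r$, and put $s_\eps=s_1+\eps/w$. We also allow $s_1=\infty$, in which case $r$ is the relative degree and $s_\eps=w/\eps$. Apply Lemma \ref{lem:local} in the variable $s-s_1$ or $1/s$. At infinity we first divide $P$ and $Q$ by $s^{\deg_s\chi}$; the hypotheses hold since $\chi$ is monic in $s$ and $\deg_sp_2\le\deg_sp_1$. With $\varphi(z)=\tau(1/z)$ we obtain
\begin{equation}\label{Tlocal}
T(s_\eps,\lambda/\eps)=\eps^\nu\bigl[w^{-\nu}\varphi(\lambda/w)+o(1)\bigr],\qquad \varphi(z)=O(z^{r-\nu})\ \text{ as }z\to0,
\end{equation}
locally uniformly for $w,\lambda\in\C_+$.

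In each case below we check that $\varphi(0)=0$. Then $\sigma=\varphi(\infty)-\varphi$ is a profile, and its operator satisfies $\D1=\tau(0)$. Take a test network with fault ratio $\Phi$ and divide its weights by $\eps$. By \eqref{R}, \eqref{res} and \eqref{Dint},
\begin{equation}\label{Rzero}
R(s_\eps)=1+\eps^\nu\bigl[w^{-\nu}\D(\Phi-1)(w)+o(1)\bigr].
\end{equation}

\emph{Sensor fault.} By Hurwitz's theorem $P(\cdot,0)$ has no zeros in $\C_+$. It is divisible by $g_0$, so $g$ has none either. Lemma \ref{lem:local} gives $\nu\le0$, so $\varphi(0)=0$. It also gives $\D1=1$ if $\nu=0$, and $\D1=0$ if $\nu<0$. In either case $\eps^{-\nu}R(s_\eps)\to w^{-\nu}\D\Phi$, so $\D\Phi\in\Z$. Lemmas \ref{lem:closure} and \ref{lem:key}(a) yield $\varphi'(0)\ne0$. By \eqref{Tlocal}, $r\le1+\nu\le1$. This proves that (i) implies (iii).

\emph{Communication fault.} The test network with $U_1=U_2=\rho=1$ has $R(s)=1+bT(s,1)$. Since $b>0$ is arbitrary, $T(\cdot,1)\not\equiv0$ omits $(-\infty,0)$. By \eqref{ST} and the ray argument, $g$ has no zeros in $\C_+$ and its imaginary zeros are at most double.

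It remains to treat $s_1=\infty$. The function
\[
T(w/\eps,\lambda/\eps)=-\lambda\tilde C\bigl(wI-\eps\tilde A-\lambda(\tilde B\tilde C+M)\bigr)^{-1}\tilde B
\]
is analytic at $(\eps,\lambda)=(0,0)$ and vanishes for $\lambda=0$. Hence $\nu\ge0$ and $\varphi(0)=0$.

The faulty link does not occur in $\hat L$, so both $R-1$ and $\Phi-1$ are proportional to its weight. Multiply that weight by a further factor $\theta\eps^{-\nu}$ with $\theta>0$. Then \eqref{Rzero} gives $w^\nu+\theta\D(\Phi-1)\in\Z$. By Lemma \ref{lem:closure}, $w^\nu+\theta\D V\in\Z$ for all $V\in\mathcal V$ and $\theta>0$. Letting $\theta\to\infty$ shows that Lemma \ref{lem:key} applies. Part (b) gives $\nu=0$. Part (a) gives $\varphi'(0)\ne0$, so $r=1$.

\emph{Sufficiency.} Apply Lemma \ref{lem:filters} with $\mathcal N$ the set of imaginary zeros of $g$. Under (iii), take $K_1=Wh/g$ and $K_2=0$ in \eqref{filter}. Then $K_1$ is proper, stable and nonzero on $\mathcal P$. On $\overline\C_+\setminus\mathcal P$ either $Wh=0$ or $\re(1/(Wh))>0$, so $\Omega=I+WhL$ is nonsingular. Lemma \ref{lem:sync} gives (ii), and (ii) implies (i).

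Under the conditions of Theorem \ref{th:comm}, take
\[
K_1=W^2h/g,\qquad K_2=(1-W^2)h .
\]
Both are stable, $K_1$ is proper and nonzero on $\mathcal P$, and $K_2$ is strictly proper. Fix $s\in\overline\C_+\setminus\mathcal P$ and let $\psi=1/h(s)\in\C_+$. Then $\psi\Omega=\psi I+\hat L+W^2(L-\hat L)$. Let the faulty link run from $j$ to $i$ with weight $b\ge0$, and suppose $\Omega v=0$ with $v\ne0$.

By diagonal dominance the rows $k\ne i$ determine $v$ from $v_i$, so we may take $v_i=1$. Their solution is $v_k=\mathbb E\,e^{-\psi t_k}$. Here $t_k\le\infty$ is the time at which the Markov chain with generator $-\hat L$, started at $k$, first reaches $i$. Row $i$ reads
\begin{equation}\label{row}
\psi+\sum_{k\ne i}|\hat\ell_{ik}|(1-v_k)+W^2b\,(1-v_j)=0 .
\end{equation}
For $z=\alpha+\ii\beta\in\C_+$ we have
\[
\frac{|\im(1-e^{-z})|}{\re(1-e^{-z})}=\frac{|\sin\beta|}{e^\alpha-\cos\beta}\le\frac{|\beta|}\alpha .
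\]
Thus every $1-v_k$ lies in the closed sector $|\arg z|\le|\arg\psi|$. This is the sector property of Bernstein functions \cite{SSV}. If $W=0$, the left side of \eqref{row} has positive real part. Otherwise it has positive real part after division by $W$, because $|\arg\psi|+|\arg W|<\pi/2$. So $\Omega$ is nonsingular and Lemma \ref{lem:sync} applies.
\end{proof}

\begin{remark}
The exception for double zeros disappears if up to three communication faults must be tolerated. Let three nodes listen to a leader with weight $1$, and join them in a directed cycle of links with communication faults and weight $b$. Then $\hat L=I$, and $\Delta$ has the eigenvalues $\sqrt3\,be^{\pm\ii\pi/6}$. By \eqref{R}, $T(\cdot,1)$ omits two rays, so the imaginary zeros of $g$ are simple. We have not settled whether two faults already have this effect.
\end{remark}

The restrictions on zeros and relative degree came from heavy faulty links. They vanish if the faulty weights are bounded, even though the intact weights remain arbitrary.

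\begin{theorem}\label{th:bounded}
For continuous-time agents and any $\bar b>0$, Problem \ref{prob} is solvable for $\mathbb F_{\bar b}$ if and only if the agent is neutrally stable. In that case one protocol, depending only on the agent and on $\bar b$, has the following properties on every network that satisfies the bound $\bar b$, admissible or not:
\begin{itemize}
\item All protocol states tend to zero.
\item The agents in each basic bicomponent of the sensing graph approach a common solution of $\dot x=Ax$.
\item Every other agent approaches a convex combination of these solutions. The coefficients are the weights $\beta_{j,i}$ of \cite{SSL} for the sensing graph.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{th:poles}. For sufficiency let
\[
h=\frac1{s+1}+\sum_{s_0\in\mathcal P}\frac1{s-s_0},
\]
so that $\re h\ge|s+1|^{-2}$ on $\overline\C_+\setminus\mathcal P$. Choose a real proper stable $K$ that has the same value and derivative as $h/g$ at each point of $\mathcal P$. Then $h-gK$ is stable, strictly proper and zero on $\mathcal P$. Therefore
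\[
\Gamma=\sup_{\overline\C_+}\bigl|(s+1)^2h\,(h-gK)\bigr|<\infty .
\]
Take $\delta>0$ with $2\bar b\delta\Gamma<1$, and set $K_1=\delta K$ and $K_2=\delta(h-gK)$. Then
\[
\Omega=I+\delta hL+K_2(\hat L-L).
\]
The absolute row sums of $\hat L-L$ are at most $2\bar b$. Our choice of $\delta$ gives $\re(1/(\delta h))>2\bar b\,|K_2/(\delta h)|$. Hence $\Omega/(\delta h)$ is strictly diagonally dominant on $\overline\C_+\setminus\mathcal P$.

Let the sensing graph have $k$ basic bicomponents. By the block form of $L$ in \cite{SSL}, its eigenvalue $0$ is semisimple of multiplicity $k$. A vector in $\ker L$ is constant on each basic bicomponent, and its other entries are the convex combinations of these constants with weights $\beta_{j,i}$.

As $s\to s_0\in\mathcal P$, semisimplicity keeps $(I+\delta hL)^{-1}$ bounded, while $K_2\to0$. So $\det\Omega/\det(I+\delta hL)\to1$, and $\det\Omega$ has a pole of order $N-k$. By \eqref{charpol}, $s_0$ is a closed-loop eigenvalue of algebraic multiplicity $k$. It has $k$ independent eigenvectors, with zero protocol states and agent states in $\ker L\otimes\ker(s_0I-A)$. All other modes decay, which proves the three claims.
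\end{proof}

\subsection{Discrete-time MAS}

In discrete time the normalization excludes heavy links, and the distinctions above disappear.

\begin{theorem}\label{th:discrete}
For discrete-time agents and each of the classes $\mathbb F_s$, $\mathbb F_c$ and $\mathbb F_{\bar b}$, the following are equivalent:
\begin{itemize}
\item[(i)] Problem \ref{prob} is solvable.
\item[(ii)] A scale-free non-collaborative protocol exists.
\item[(iii)] The agent is neutrally stable.
\end{itemize}
\end{theorem}

\begin{proof}
We know that (ii) implies (i), and Theorem \ref{th:poles} shows that (i) implies (iii). That (iii) implies (ii) is due to \cite{LSS}; we include a short argument. Choose a real proper stable $K$ such that $gK$ has residue $s_0$ at each $s_0\in\mathcal P$. For $|s|\ge1$ we have $\re(s_0/(s-s_0))\ge-\frac12$, so $\re(\delta gK)\ge-\frac12$ for small $\delta>0$. The nonzero eigenvalues of $L$ satisfy $\re\lambda^{-1}>\frac12$. Hence Lemma \ref{lem:sync} applies with $K_1=\delta K$ and $K_2=0$.
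\end{proof}

\section{Examples}

\subsection{Double integrators}

Let $g=1/s^2$ in a minimal realization, and consider an observer-based protocol of the type given in \cite{book}:
\begin{align*}
\dot{\hat x}_i&=A\hat x_i+\textstyle BF\sum_j\hat\ell_{ij}\eta_j+J(\zeta_i-C\hat x_i),\\
\dot\eta_i&=(A+BF)\eta_i+\hat x_i-\textstyle\sum_j\hat\ell_{ij}\eta_j,\qquad u_i=F\eta_i,
\end{align*}
with $A+BF$ and $A-JC$ Hurwitz. Here
\[
\chi=(s+\lambda)^2\det(sI-A-BF)\det(sI-A+JC),
\]
so the protocol is scale-free. In \eqref{Slocal} we get $\nu_0=0$ and $\sigma=(1+z)^{-2}$, which gives $\D\Phi=\Phi-w\Phi'$.

Take the path $0\to1\to\dots\to m$ with unit weights, and add a faulty link $m\to1$ of weight $b>0$. The fault ratio is $\Theta$ for a communication fault and $1/\Theta$ for a sensor fault, where
\[
\Theta(z)=1+b\bigl[(1+z)^{-1}-(1+z)^{-m}\bigr].
\]
The zeros of $\D\Phi$ in $\C_+$ are those of $\Theta\mp w\Theta'$. After replacing $w$ by $w/m$, these functions converge as $m\to\infty$ to
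\[
1+b-b(1\pm w)e^{-w}.
\]
By Hadamard's theorem each limit has infinitely many zeros. They satisfy $e^{\re w}=b|1\pm w|/(1+b)$, so all but finitely many lie in $\C_+$.

Now fix any $b>0$, take $m$ large and scale all weights by a small $\eps$. By \eqref{Rlimit} and Hurwitz's theorem, the network diverges when either channel of the extra link fails. It synchronizes when both channels work, and also when both fail.

\subsection{Neutrally stable agents}

The agent $g=1/(s(s+1))$ has relative degree two. No protocol \eqref{protocol} tolerates $\mathbb F_s$ or $\mathbb F_c$, and no non-collaborative one is scale-free. The design of Theorem \ref{th:bounded} gives
\[
K_1=\delta\,\frac{3s+1}{s+1},\qquad K_2=\delta\,\frac{2s}{(s+1)^2},\qquad\Gamma=4 .
\]
This protocol tolerates $\mathbb F_{\bar b}$ whenever $0<\delta<1/(8\bar b)$.

The agent $g=s^2/((s^2+1)(s+1))$ separates the two fault types. Problem \ref{prob} is solvable for $\mathbb F_c$ but not for $\mathbb F_s$.

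\section{Conclusion}

We have determined which SISO agents admit a scale-free linear time-invariant protocol that tolerates one sensor fault, one communication fault, or partial faults of bounded weight. Apart from double imaginary zeros under a communication fault, a single partial fault of unknown weight removes every agent that collaboration had added.

For those agents the link layer has a task that no protocol \eqref{protocol} can take over. If it discards both channels of a link whenever one of them fails, the guarantees of \cite{SSL} are restored. Agents with several inputs and outputs, undirected networks and nonlinear protocols are not covered here.

\end{document}
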